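# Control in Coefficients for Degenerate $p$-Laplace Equations: Sharp Stability of States and the Critical Exponent $p=4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sharp modulus of continuity, in the uniform norm, of the coefficient-to-state map for two classes of $p$-Laplace type Dirichlet problems with $p>2$. The coefficients are measurable, bounded and uniformly positive, the right-hand side is bounded and non-negative, and the domain and boundary data are Lipschitz. No non-degeneracy of the states is assumed. A perturbation of size $\delta$ changes the state by at most $C\delta\sqrt{\log(1/\delta)}$. For the $p$-Laplacian with a symmetric matrix coefficient and $p\le4$, the logarithm can be removed. For every $p>4$ it cannot, even for scalar weights, provided the ellipticity ratio is large enough. For the orthotropic $p$-Laplacian it cannot be removed for any $p>2$. These results hold in every dimension $N\ge2$.

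**Keywords.** Control in coefficients, degenerate $p$-Laplacian, continuous dependence, quasi-adjoint states.

**Mathematics Subject Classification (2020).** 35J92, 35B30, 49K40, 49K20.

## 1. Introduction

Consider a control problem in which a matrix $\mathcal U$ acts on the state $y=y(\mathcal U)$ through the equation

$$-\operatorname{div}\mathcal A(\mathcal U,\nabla y)+\lambda|y|^{p-2}y=f\quad\text{in }\Omega,\qquad y=g\quad\text{on }\partial\Omega, \tag{1}$$

where $p>2$ and $\mathcal A$ is one of the operators

$$\begin{aligned}&\text{(O)}\quad \mathcal A(\mathcal U,\xi)=\mathcal U\,(|\xi_i|^{p-2}\xi_i)_{i=1}^N,&&\mathcal U\text{ diagonal},\\ &\text{(R)}\quad \mathcal A(\mathcal U,\xi)=(\mathcal U\xi\cdot\xi)^{\frac{p-2}2}\,\mathcal U\xi,&&\mathcal U\text{ symmetric}.\end{aligned}$$

We call them orthotropic and Riemannian. The second class contains the weighted $p$-Laplacian $\operatorname{div}(a|\nabla y|^{p-2}\nabla y)$.

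Kogut, Kupenko and Leugering [9, 10] derived optimality conditions in case (O), with $\lambda=1$, $g=0$ and an integral tracking cost. They assume either a uniform bound on certain quasi-adjoint states (the $\mathcal H$-property) or integrability of negative powers of $y$ and its derivatives. Behind both hypotheses lies a question about the state equation: *does a change of size $\delta$ in the coefficient change the state by $O(\delta)$?* We answer it in the uniform norm, which is the norm needed for pointwise observations and state constraints.

The difficulty is that the linearization of (1) degenerates where $\nabla y$ vanishes, or in case (O) where one of its components does. For measurable coefficients, the estimates known to us are of Hölder type. Guo, Kar and Salo [6, Lemma 3.2] obtain the exponent $1/(p-1)$ in $W^{1,p}$, and interpolation gives a small exponent in $L^\infty$. Hannukainen, Hyvönen and Mustonen [7] prove Lipschitz dependence and differentiability for Hölder coefficients, if the equation is regularized or the solution has no critical points. They leave the degenerate case open [7, Remark 3.5]. Casas, Kogut and Leugering [3] also treat the control problem by regularization.

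Assume that $\lambda\ge0$, that $f$ is bounded and non-negative, and that $\Omega$ and $g$ are Lipschitz. For measurable, bounded, uniformly positive coefficients we obtain the following optimal moduli of continuity of $\mathcal U\mapsto y(\mathcal U)$, from $L^\infty$ to $C(\overline\Omega)$.

| Operator | $2<p\le4$ | $p>4$ |
|---|---|---|
| (R) | $\delta$ | $\delta\sqrt{\log(1/\delta)}$ |
| (O) | $\delta\sqrt{\log(1/\delta)}$ | $\delta\sqrt{\log(1/\delta)}$ |

The upper bounds are Theorems 3.1 and 3.3. The logarithmic rate is attained along a single segment of controls, for suitable data in every dimension and, in the plane, with $\lambda=1$, $g=0$ (Theorem 4.4). In case (R) the ellipticity ratio of the example depends on $p$. Theorem 4.5 shows that scalar weights already force the logarithm when $p>4$. Section 5 draws the consequences for differentiability of cost functionals. We do not treat sign-changing $f$.

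The exponent $4$ arises twice. If $p\le4$, the energy $\int|\nabla y|^{p-2}|\nabla\phi|^2$ controls $\operatorname{curl}(\phi\nabla y)$ in $L^{p/2}$. This gives a Sobolev type inequality for the degenerate weight. Conversely, the gradient of a solution can vanish along a snowflake curve like $|s|^\chi$, where $s$ is a transversal coordinate and $\chi<\frac12$. The resistance $\int|s|^{-\chi(p-2)}ds$ of such a curve in the linearized equation can be infinite precisely when $p>4$.

Several tools are borrowed. We use level set iteration [17], the div-curl principle [13], strict supersolutions obtained by a concave change of variable as in [8], and approximation by isotropic laminates as in [11]. Lemma 4.2 is a truncated version of known snowflake constructions [15, 19]. Sobolev inequalities with the weight $|\nabla y|^{p-2}$ were proved by other means in [4], for the $p$-Laplacian with constant coefficients and a positive source. The logarithmic bounds for electrical flows on graphs in [16] suggested that only a logarithm should be lost.

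## 2. Problem setting

**Monotone operators.** Let $p>2$, $N\ge2$, and let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain. We write $M^{\alpha,\beta}(\Omega)$ for the set of measurable symmetric matrices with $0<\alpha I\le\mathcal U\le\beta I$. In case (O) they are also required to be diagonal. Put

$$Q(\xi,\eta)=\sum_i(|\xi_i|+|\eta_i|)^{p-2}|\eta_i-\xi_i|^2\ \text{ in case (O)},\qquad Q(\xi,\eta)=(|\xi|+|\eta|)^{p-2}|\eta-\xi|^2\ \text{ in case (R)}.$$

Then $Q\ge c|\eta-\xi|^p$, and we have the standard inequality

$$(\mathcal A(\mathcal U,\eta)-\mathcal A(\mathcal U,\xi))\cdot(\eta-\xi)\ge c\,Q(\xi,\eta). \tag{2}$$

If $|\widetilde{\mathcal U}-\mathcal U|\le\delta$, then $|(\mathcal A(\widetilde{\mathcal U},\xi)-\mathcal A(\mathcal U,\xi))\cdot(\eta-\xi)|\le C\delta|\xi|^{p/2}Q^{1/2}$. Young's inequality therefore gives

$$(\mathcal A(\widetilde{\mathcal U},\eta)-\mathcal A(\mathcal U,\xi))\cdot(\eta-\xi)\ge c\,Q(\xi,\eta)-C\delta^2|\xi|^p. \tag{3}$$

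**State equation.** Our standing hypothesis is

**(H)** $\lambda\ge0$, $f\in L^\infty(\Omega)$, $f\ge0$, and $g$ is Lipschitz on $\overline\Omega$.

Problem (1) has a unique weak solution $y(\mathcal U)\in g+W_0^{1,p}(\Omega)$. In Sections 2 and 3, constants depend only on $N,p,\alpha,\beta,\Omega,\lambda,\|f\|_\infty$ and the Lipschitz norm of $g$.

**Lemma 2.1.** *There is $\gamma\in(0,1)$ such that every state satisfies $\|y\|_{W^{1,p}(\Omega)}+\|y\|_{C^\gamma(\overline\Omega)}\le C$ and, for all balls $B_r$,*

$$\int_{B_r\cap\Omega}|\nabla y|\,dx\le Cr^{N-1+\gamma}. \tag{4}$$

*Proof.* The first bound is the energy estimate together with De Giorgi's theorem up to a Lipschitz boundary [5, Chapter 7]. Let $r\le1$ and let $\zeta$ be a cut-off function for $B_r\subset B_{2r}$. If $B_{2r}\subset\Omega$, test (1) with $\zeta^p(y-y(x_0))$, where $x_0$ is the centre. Otherwise test with $\zeta^p(y-g)$. In both cases the second factor is $O(r^\gamma)$, so $\int_{B_r\cap\Omega}|\nabla y|^p\le Cr^{N-p+\gamma p}$. Hölder's inequality gives (4). For $r>1$, (4) follows from the energy estimate. □

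## 3. On uniform estimates for the difference of two states

Let $\mathcal U,\widetilde{\mathcal U}\in M^{\alpha,\beta}(\Omega)$ with $\|\widetilde{\mathcal U}-\mathcal U\|_\infty\le\delta$. We write

$$y=y(\mathcal U),\qquad \tilde y=y(\widetilde{\mathcal U}),\qquad \sigma=\mathcal A(\mathcal U,\nabla y),\qquad d\mu=|\nabla y|^p\,dx.$$

Note that $\sigma\cdot\nabla y\ge c|\nabla y|^p$ and $|\sigma|\le C|\nabla y|^{p-1}$. By symmetry, it suffices to bound $\tilde y-y$ from above.

### 3.1. The logarithmic estimate

**Theorem 3.1.** *Assume* (H). *In both cases* (O) *and* (R), *for all $p>2$ and $0<\delta\le\frac12$,*

$$\|\tilde y-y\|_{C(\overline\Omega)}\le C\delta\sqrt{\log(1/\delta)}.$$

*Proof.* Let $|y|\le M$ and $0<\varepsilon\le1$. Put $\Theta(t)=t+\varepsilon(2M^2+Mt-t^2/2)$. On $[-M,M]$ we have

$$1\le\Theta'\le C,\qquad\Theta''=-\varepsilon,\qquad\Theta\ge t\Theta',\qquad t\le\Theta\le t+C\varepsilon.$$

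Let $z=\Theta(y)$. By homogeneity, $\mathcal A(\mathcal U,\nabla z)=\Theta'(y)^{p-1}\sigma$. Moreover $|z|^{p-2}z\ge\Theta'(y)^{p-1}|y|^{p-2}y$. For bounded $0\le\psi\in W_0^{1,p}(\Omega)$, test the equation for $y$ with $\Theta'(y)^{p-1}\psi$. Since $f\ge0$, we obtain

$$\int_\Omega\mathcal A(\mathcal U,\nabla z)\cdot\nabla\psi+\lambda\int_\Omega|z|^{p-2}z\,\psi\ge\int_\Omega f\psi+c\varepsilon\int_\Omega\psi\,d\mu.$$

Put $u=\tilde y-z$ and take $\psi=(u-k)_+$ with $k\ge0$. Subtracting the equation for $\tilde y$ and using (3), we find

$$\int_{\{u>k\}}|\nabla u|^p\,dx+\varepsilon\int_\Omega(u-k)_+\,d\mu\le C\delta^2\mu(u>k). \tag{5}$$

Hence $\mu(u>k+h)\le\frac12\mu(u>k)$ for $h=2C\delta^2/\varepsilon$. Then (5) and Poincaré's inequality give $\|(u-jh)_+\|_p^p\le C2^{-j}$ for all $j\in\mathbb N$.

The functions $(u-jh)_+$ are uniformly bounded in $C^\gamma(\overline\Omega)$, so interpolation yields $\|(u-jh)_+\|_\infty\le C2^{-cj}$. Choosing $j$ of order $\log(1/\delta)$, we get

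$$\tilde y-y\le C\big(\varepsilon+\delta^2\varepsilon^{-1}\log(1/\delta)+\delta\big).$$

Take $\varepsilon=\delta\sqrt{\log(1/\delta)}$. □

### 3.2. The Lipschitz estimate for $p\le4$

The next lemma replaces a non-degeneracy hypothesis. The exponents of $E$ and $m$ on its right-hand side add up to more than one.

**Lemma 3.2.** *Assume* (H) *and $2<p\le4$. There is $\kappa>0$ with the following property. Let $\phi\in W_0^{1,p}(\Omega)$, $0\le\phi\le1$, and put*

$$m=\mu(\phi>0),\qquad E=\int_\Omega|\nabla y|^{p-2}|\nabla\phi|^2\,dx.$$

*Then*

$$\int_\Omega\phi^2\,d\mu\le Cm^\kappa\Big(E^{1/2}m^{1/2}+\lambda\int_\Omega|y|^{p-1}\phi\Big)+CE^{1/4}m^{3/4+\kappa/2}.$$

*Proof.* We may assume $m>0$. Extend $X=\phi\nabla y$ by zero to $\mathbb R^N$. Approximating $\phi$ by test functions, we see that

$$\omega_{ij}:=\partial_iX_j-\partial_jX_i=\partial_i\phi\,\partial_jy-\partial_j\phi\,\partial_iy\quad\text{in }\mathcal D'(\mathbb R^N).$$

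Since $p\le4$, Hölder's inequality gives

$$\int|\omega|^{p/2}\le C\int_{\{\phi>0\}}\big(|\nabla y|^{p-2}|\nabla\phi|^2\big)^{p/4}\big(|\nabla y|^p\big)^{1-p/4}\le CE^{p/4}m^{1-p/4}. \tag{6}$$

Let $\Gamma$ be the fundamental solution of $\Delta$. Put $u=\operatorname{div}(\Gamma*X)$ and $W_{ij}=\partial_i\Gamma*X_j-\partial_j\Gamma*X_i$. Then $u,W\in W^{1,p}_{\rm loc}(\mathbb R^N)$, $W=\Gamma*\omega$, and

$$X_j=\partial_ju+\sum_i\partial_iW_{ij}. \tag{7}$$

By (4), applied on dyadic annuli, and by $\|X\|_1\le Cm^{1/p}$, for every $r>0$ we have

$$|u(x)|+|W(x)|\le C\int\frac{|X(x')|}{|x-x'|^{N-1}}\,dx'\le C\big(r^\gamma+r^{1-N}m^{1/p}\big).$$

Optimizing in $r$ gives $\|u\|_\infty+\|W\|_\infty\le Cm^\kappa$ with $\kappa=\gamma/(p(N-1+\gamma))$.

We use the Gagliardo–Nirenberg inequality $\|\nabla W\|_p^2\le C\|W\|_\infty\|D^2W\|_{p/2}$ from [14]. We also use the Calderón–Zygmund inequality $\|D^2W\|_{p/2}\le C\|\omega\|_{p/2}$, which holds because $p/2>1$. With (6) they give

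$$\|\nabla W\|_p\le CE^{1/4}m^{1/p-1/4+\kappa/2}. \tag{8}$$

Now $c\int\phi^2d\mu\le\int\phi\,\sigma\cdot X$, and we insert (7). Since $\|\phi\sigma\|_{p/(p-1)}\le Cm^{1-1/p}$, the part containing $W$ is at most $CE^{1/4}m^{3/4+\kappa/2}$ by (8). For the other part, testing (1) with $\phi u$ gives

$$\int\phi\,\sigma\cdot\nabla u=\int(f-\lambda|y|^{p-2}y)\,\phi u-\int u\,\sigma\cdot\nabla\phi.$$

Here $\int|\sigma||\nabla\phi|\le CE^{1/2}m^{1/2}$. Since $f\ge0$, testing (1) with $\phi$ gives

$$\int|f|\phi\le\int|\sigma||\nabla\phi|+\lambda\int|y|^{p-1}\phi.$$

The bound on $\|u\|_\infty$ finishes the proof. □

**Theorem 3.3.** *Assume* (H). *In case* (R) *with $2<p\le4$,*

$$\|y(\widetilde{\mathcal U})-y(\mathcal U)\|_{C(\overline\Omega)}\le C\|\widetilde{\mathcal U}-\mathcal U\|_{L^\infty(\Omega)}\qquad\text{for all }\mathcal U,\widetilde{\mathcal U}\in M^{\alpha,\beta}(\Omega).$$

*Proof.* Let $v=\tilde y-y$ and $0<k<h\le2k$. Put

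$$\phi=\frac{\min\{(v-k)_+,\,h-k\}}{h-k},\qquad\eta=\frac\delta{h-k}.$$

Test the difference of the two equations with $\phi$. In case (R) we have $Q(\nabla y,\nabla\tilde y)\ge|\nabla y|^{p-2}|\nabla v|^2$. On $\{\phi>0\}$ we also have

$$|\tilde y|^{p-2}\tilde y-|y|^{p-2}y\ge c|y|^{p-2}v\ge c|y|^{p-1}(h-k),$$

because $y$ is bounded and $v>k\ge h-k$. Thus (3) gives, with $m=\mu(v>k)$,

$$E+\lambda\int_\Omega|y|^{p-1}\phi\le C\eta^2m.$$

Since $m\le C$, Lemma 3.2 yields

$$\mu(v>h)\le C(\eta^{1/2}+\eta^2)\,\mu(v>k)^{1+\kappa/2}.$$

Take $k_j=T\delta(2-2^{-j})$ with $T\ge1$, and let $m_j=\mu(v>k_j)$. Then $m_{j+1}\le CT^{-1/2}4^jm_j^{1+\kappa/2}$ and $m_0\le C$. For $T$ large, depending only on the data, this forces $m_j\to0$. Hence $\mu(v>2T\delta)=0$.

Finally, test the difference of the equations with $(v-2T\delta)_+$. By (3), $\int|\nabla(v-2T\delta)_+|^p\le C\delta^2\mu(v>2T\delta)=0$. Therefore $v\le2T\delta$. □

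## 4. On the sharpness of the logarithm

We construct subsolutions of the linearized equation which have size $n$, in a medium whose degeneracy is no worse than $e^{-Cn^2}$. They remain effective for the nonlinear equation under perturbations of size $e^{-C'n^2}$. Constants in this section do not depend on $n$ or $\theta$. Differential inequalities are understood in the sense of distributions.

### 4.1. A linear subsolution

Fix $\varepsilon_0\in(0,\frac12]$ and put $M_0=4/\varepsilon_0$. We shall use the function

$$F(\tau):=-(1+M_0\cos\tau)(1-\varepsilon_0\cos\tau)=1-(M_0-\varepsilon_0)\cos\tau+2\cos2\tau. \tag{9}$$

Its mean is positive, although both factors have positive mean. This will allow the averaged flux and the averaged gradient to point in opposite directions.

**Lemma 4.1.** *Let $0<h\le1$, $D=(-1,1)\times(-h,h)$ and $C_0\ge1$. On $[-h,h]$, let $w,q,\vartheta$ be even measurable real functions. Let $z$ (real) and $m$ (complex) be odd Lipschitz functions. Put*

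$$a(\tau,s)=\frac1{1-\varepsilon_0\cos(\tau+\vartheta(s))},\qquad S(\tau,s)=-n^2\int_{|s|}^h\frac{z(r)+\operatorname{Re}(m(r)e^{i\tau})}{q(r)\,a(\tau,r)}\,dr.$$

*Assume that*

(i) *$0<w\le1$, $q\ge e^{-C_0n^2}$, $|z|\le1$, $z'\ge1/C_0$ and $|m'|\le C_0w$;*

(ii) *$|S(\tau,s)-S_0(s)|+|\partial_\tau S|\le C_0$ for a measurable $S_0$ with $0\le S_0\le n^2=S_0(0)$.*

*If $n$ is large in terms of $p$ and $C_0$, there are $V\in\operatorname{Lip}(\overline D)$ and $b$ with $|b|\le C$, $|V_t|\le Cn$, $|\nabla V|\le e^{Cn^2}$, and*

$$\partial_t\big(w\,((p-1)V_t+b)\big)+\partial_s\big(q\,a(nt,s)V_s\big)\ge\tfrac14nz'\ \text{ in }D,\qquad\max_{\overline D}V-\max_{\partial D}V\ge cn. \tag{10}$$

*Proof.* Let $\epsilon=1/(8(p-1)C_0)$, $\zeta(t)=1-\epsilon t^2$ and $V=\zeta(t)S(nt,s)/n$. The bounds on $\nabla V$ follow from (i) and (ii), and

$$q\,a(nt,s)V_s=n\zeta\,\big(z+\operatorname{Re}(me^{int})\big).$$

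Define

$$b=-\frac{p-1}n\,\partial_t\Big[\zeta(t)\big(S(nt,s)-S_0(s)\big)\Big]-\frac n{w(s)}\int_0^t\zeta(t')\operatorname{Re}\big(m'(s)e^{int'}\big)\,dt'.$$

The first term is bounded by (ii). The second is bounded by (i) after an integration by parts. The left-hand side of the differential inequality in (10) equals

$$(p-1)w\,\zeta''S_0/n+n\zeta z'\ge-2(p-1)\epsilon n+\tfrac12nz'\ge\tfrac14nz'.$$

Finally, $V(0,0)\ge n-C_0/n$. On the boundary, $V=0$ for $s=\pm h$, and $V\le(1-\epsilon)n+C_0/n$ for $t=\pm1$. □

### 4.2. Folding a strip

We write PL for piecewise linear. By the PL Schoenflies theorem [12], a PL homeomorphism between the boundaries of two simple polygons extends to a PL homeomorphism between the polygons.

**Lemma 4.2.** *Let $R=[0,1]\times[-\frac14,\frac14]$. There are exponents $\chi<\frac12$, arbitrarily close to $\frac12$, with the following property. For each $\eta\in(0,1]$ there is an orientation preserving PL homeomorphism $T:R\to R$ such that:*

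- *$T$ is the identity on the horizontal sides;*
- *$T(t,s)=(t,\varpi(s))$ for $t\in\{0,1\}$, with the same function $\varpi$ on both sides;*
- *both singular values of $DT(t,s)$ are comparable to $\max\{4|s|,\eta\}^{-\chi}$, with constants independent of $\eta$.*

*Proof.* In the square $[0,1]\times[-\frac12,\frac12]$ consider three tiles:

$$R_0=R,\qquad R_+=\big([0,\tfrac34]\times[-\tfrac14,\tfrac14]\big)\cup\big([\tfrac14,\tfrac34]\times[0,\tfrac12]\big),$$

and the mirror image $R_-$ of $R_+$ in the horizontal axis. Each tile meets the boundary of the square in two segments of length $\frac12$. We call the left one its entrance and the other its exit. Fix orientation preserving PL homeomorphisms $T_j:R\to R_j$ which are the identity on the left side and map the right side isometrically onto the exit. Take $T_0=\mathrm{id}$.

Divide the square into $K^2$ cells, with $K$ odd and large. Along the axis of each $R_j$ there is a chain of $K$ cells from the entrance to the exit. In all three chains, replace the initial part by the same serpentine, which starts in the same first cell and fills most of $[0,\frac15]\times[-\frac15,\frac15]$. We obtain three chains of distinct cells, in which consecutive cells share a side. They have a common length $L$, and $K^2/100\le L<K^2$.

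In each cell place a tile, scaled by $1/K$ and rotated, so that its entrance and exit face the neighbouring cells of the chain. At the two ends they lie on the entrance and exit of $R_j$. These small tiles form a polygonal tube, which divides the rest of $R_j$ into two simple polygons.

The strip $R'=[0,1]\times[-\frac1{4L},\frac1{4L}]$ consists of $L$ copies of $R$ scaled by $1/L$. Map them onto the successive small tiles by the corresponding copies of $T_0,T_\pm$. Let $\varpi_1$ be an increasing PL homeomorphism of $[-\frac14,\frac14]$ that equals $Ls/K$ for $|s|\le\frac1{4L}$. Extend the map from $R'$ to a PL homeomorphism $\Psi_j:R\to R_j$ which equals $T_j$ on the horizontal sides and equals $T_j(t,\varpi_1(s))$ for $t\in\{0,1\}$.

Put $T_j^{(0)}=T_j$. Define $T_j^{(l+1)}$ to be $\Psi_j$ outside $R'$, and on $R'$ use the copies of $T_0^{(l)},T_\pm^{(l)}$ in place of $T_0,T_\pm$. By induction, $T_j^{(l)}$ equals $T_j$ on the horizontal sides, and equals $T_j(t,\varpi_l(s))$ for $t\in\{0,1\}$ with $\varpi_l$ independent of $j$. Hence the pieces fit together, and $T_j^{(l)}$ is a PL homeomorphism.

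Where $L^{-k-1}<4|s|<L^{-k}$ with $k<l$, the map $T_0^{(l)}$ is locally one of the three maps $\Psi_j$, composed with similarities of ratios $L^k$ and $K^{-k}$. Where $4|s|<L^{-l}$, the same holds with $T_j$ and $k=l$. Its singular values are therefore comparable to $(L/K)^k=L^{\chi k}$, where $\chi=1-\log K/\log L$.

We have $\chi<\frac12$, and $\chi\to\frac12$ as $K\to\infty$. Take $T=T_0^{(l)}$ with $L^{-l-1}<\eta\le L^{-l}$. □

### 4.3. Construction of the controls

Put $h_n=8^{-n}$, $D_n=(-1,1)\times(3h_n,5h_n)$ and $\Sigma=(-4,4)\times\mathbb R$.

**Proposition 4.3.** *Assume* (O) *and $p>2$, or* (R) *and $p>4$. There are a control $\mathcal U_0\in M^{\alpha,\beta}(\Sigma)$ for some $\alpha,\beta$, a bounded symmetric matrix field $\mathcal B$ (diagonal in case* (O)*), and a Lipschitz function $Y$, such that $\operatorname{div}\mathcal A(\mathcal U_0,\nabla Y)=0$ in $\Sigma$ and the following holds. Put*

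$$H=\partial_\xi\mathcal A(\mathcal U_0,\nabla Y),\qquad B=\tfrac d{d\theta}\mathcal A(\mathcal U_0+\theta\mathcal B,\nabla Y)\big|_{\theta=0}.$$

*For every large $n$ there is $V_n\in\operatorname{Lip}(\overline D_n)$ with*

$$\operatorname{div}(H\nabla V_n+B)\ge cn,\qquad|\nabla V_n|\le e^{Cn^2},\qquad H\ge e^{-Cn^2}I\quad\text{in }D_n, \tag{11}$$

$$\max_{\overline D_n}V_n-\max_{\partial D_n}V_n\ge cn. \tag{12}$$

*Proof.* We work in the disjoint strips $2h_n<x_2<6h_n$, for $n\ge n_0$ with $n_0$ large. Outside them we set $\mathcal U_0=I$. Outside the rectangles $D_n$ we set $\mathcal B=0$. In the $n$-th strip we write $h=h_n$ and use the coordinates $(t,s)=(x_1,x_2-4h)$.

*Case* (O). Let $\eta=he^{-n^2}$. For $|s|\le h$ put

$$w=1,\quad z=s,\quad q=n^2\max\{|s|,\eta\}^2,\quad\vartheta=\log\frac h{\max\{|s|,\eta\}},\quad m=M_0se^{i\vartheta}.$$

By (9),

$$S(\tau,s)=\int_0^{\vartheta(s)}F(\tau+r)\,dr+\tfrac12(1-s^2/\eta^2)_+F(\tau+n^2).$$

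So Lemma 4.1 applies with $S_0=\vartheta$. It provides $V_n=V$ and $b$.

Let $e(s)=(q/(p-1))^{(p-1)/(p-2)}$ for $|s|\le h$. Extend $e$ affinely to zero at $|s|=2h$, and by zero outside the strips. Put $\vartheta=0$ for $|s|>h$. Since $2(p-1)/(p-2)>2$, we have $|e'|+|e\vartheta'|\le Cn^2h$. Define

$$Y=x_1+u(x_2),\qquad u(0)=0,\qquad u'=e^{1/(p-1)},$$

and, in the strip,

$$\mathcal U_0=\operatorname{diag}\big(a_1,\,a(nt,s)\big),\qquad a_1=1-\int_0^t\partial_s\big(a(nt',s)e(s)\big)\,dt'=1+O(n^2h).$$

The flux $\mathcal A(\mathcal U_0,\nabla Y)=(a_1,ae)$ is divergence free. On $D_n$ we have $H=\operatorname{diag}((p-1)a_1,\,qa)$. There we take

$$\mathcal B=\operatorname{diag}\big(b+(p-1)(1-a_1)V_t,\ 0\big),$$

which is bounded independently of $n$. Then $H\nabla V+B=((p-1)V_t+b,\ qaV_s)$, and (11), (12) follow from Lemma 4.1. By taking $\varepsilon_0$ small and $n_0$ large, we can make $\mathcal U_0$ uniformly as close to $I$ as we wish.

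*Case* (R). Take $\varepsilon_0=\frac12$. Since $p>4$, we can choose $\chi$ in Lemma 4.2 with $\chi(p-2)>1$. For $1\le k\le n^2$ let $s_k=2^{-k}h$ and $I_k=[\frac34s_k,\frac54s_k]$. These intervals are disjoint. Define even functions by

$$\rho(s)=\max\{4|s-s_k|/s_k,\ \eta_k\}^\chi\ \text{ on }I_k,\qquad\rho=1\ \text{ off }\bigcup\pm I_k,\qquad w=q=\rho^{p-2}.$$

We choose $\eta_k\in(0,1]$ so that

$$s_k\int_{I_k}\frac{ds}q=\frac{s_k^2}2\int_0^1\max\{r,\eta_k\}^{-\chi(p-2)}\,dr=\frac1{n^2}. \tag{13}$$

This is possible because the middle expression is less than $n^{-2}$ for $\eta_k=1$, and is at least $\frac12s_k^2\eta_k^{1-\chi(p-2)}$ in general. The same bound shows that $\eta_k\ge e^{-Cn^2}$.

The remaining functions are defined on $[0,h]$ as follows, and extended by parity.

- Let $z(0)=0$. On $I_k$, let $z'$ be $\rho^{-2}$ divided by its mean over $I_k$. Elsewhere let $z'=1$.
- On $I_k$ let $\vartheta=k\pi/2$. Elsewhere let $\vartheta=0$.
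- On $I_k$ let $m=M_0s_ki^k$. Let $m$ be affine on the complementary intervals, with $m(0)=m(h)=0$.

Then $z'\ge(1-2\chi)\rho^{-2}$ and $|m'|\le Cw$. On $I_k$, the function $z-s_k$ is odd about $s_k$, while $q$ is even about $s_k$. By (9) and (13), a whole interval $I_k$ therefore contributes exactly $F(\tau+k\pi/2)$ to $S$. Any four consecutive contributions add up to $4$. A part of one interval contributes $O(1)$, and the complement of the intervals contributes $O(n^2h^2)$. The same bounds hold for their $\tau$-derivatives. Thus Lemma 4.1 applies with $S_0(s)=\#\{k\le n^2:s_k>|s|\}$, and provides $V$ and $b$.

Tile each strip $\mathbb R\times(\pm I_k)$, starting from $t=0$, by translates of $s_kR$. On each tile use the scaled map of Lemma 4.2 with $\eta=\eta_k$. Extend by the identity. This defines a homeomorphism $\Phi$ of the plane, which preserves each $D_n$ and each line $x_1\in\mathbb Z$. It is bi-Lipschitz on each of the strips.

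The singular values of $D\Phi$ are comparable to $\rho^{-1}$, so $J=\det D\Phi$ is comparable to $\rho^{-2}$. In particular, $\Phi^{-1}$ is globally Lipschitz. Define, for $|s|<h$,

$$\mathcal U_0\circ\Phi=(w/J)^{2/p}\,D\Phi\operatorname{diag}\big(1,a(nt,s)\big)D\Phi^{T},\qquad Y\circ\Phi=t,$$

and put $\mathcal U_0=I$, $Y=x_1$ elsewhere. The eigenvalues of $\mathcal U_0$ are comparable to $1$, and $|\nabla Y|\circ\Phi$ is comparable to $\rho$. On $D_n$ define $V_n\circ\Phi=V$ and $\mathcal B=\frac2p(b\circ\Phi^{-1})\,\mathcal U_0$.

The change of variables $\Phi$ transforms the energy density $\frac1p(\mathcal U_0\xi\cdot\xi)^{p/2}$ into $\frac1pw\,(\xi_1^2+a\xi_2^2)^{p/2}$. At $\xi=(1,0)$ the new density has gradient $(w(s),0)$ and Hessian $\operatorname{diag}((p-1)w,\,qa)$. The field $B$ is transformed into $(wb,0)$.

The field $(w(s),0)$ is divergence free and tangent to the boundaries of the strips, so $Y$ is a solution. Since $z'\ge cJ$, (10) transforms into the first inequality of (11) and into (12). The other bounds in (11) follow from $e^{-Cn^2}\le\rho\le1$. □

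### 4.4. The lower bounds

**Theorem 4.4.** *Assume* (O) *and $p>2$, or* (R) *and $p>4$. Consider either of the following settings:*

(D1) *$N\ge2$ is arbitrary, $\Omega=(-2,2)^N$, $\lambda=0$, $f=0$, and $g$ is a suitable Lipschitz function;*

(D2) *$N=2$, $\lambda=1$, $g=0$, and $\Omega$ and $0\le f\in L^\infty(\Omega)$ are suitably chosen.*

*Then there are $0<\alpha<\beta$ and a segment $\mathcal U_\theta=\mathcal U_0+\theta\mathcal B\in M^{\alpha,\beta}(\Omega)$, $0\le\theta\le\theta_0$, such that $y(\mathcal U_0)$ is Lipschitz and*

$$c\,\theta\sqrt{\log(1/\theta)}\le\|y(\mathcal U_\theta)-y(\mathcal U_0)\|_{C(\overline\Omega)}\le C\,\theta\sqrt{\log(1/\theta)}\qquad(0<\theta\le\theta_0).$$

*In case* (O), *any $\alpha<1<\beta$ may be prescribed.*

*Proof.* The upper bound is Theorem 3.1. For the lower bound we use Proposition 4.3.

*Step 1: the data.* For (D1), write $x=(x_1,x_2,x')$. Extend $\mathcal U_0$ by an identity block and $\mathcal B$ by zero. Take $g=y_0$, where $y_0=Y$ in case (R) and $y_0=Y+x_3+\dots+x_N$ in case (O). Then $y_0=y(\mathcal U_0)$.

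For (D2), let $\psi(t)=t+3-6(t-2)_+^3$. This concave $C^2$ function vanishes at $\pm3$. Put

$$y_0=\psi(Y)-(|x_2|-1)_+^3,\qquad\Omega=\{y_0>0\}.$$

In case (R), $\Omega$ is the bounded convex set $\{\psi(x_1)>(|x_2|-1)_+^3\}$, since $\Phi$ preserves the lines $x_1=\pm3$. In case (O), it is the image of that set under a small $C^1$ shear. For $|x_2|<1$, homogeneity gives

$$-\operatorname{div}\mathcal A(\mathcal U_0,\nabla y_0)=-(p-1)|\psi'(Y)|^{p-2}\psi''(Y)\,\mathcal A(\mathcal U_0,\nabla Y)\cdot\nabla Y,$$

which is bounded and non-negative. For $|x_2|>\frac12$, the left-hand side is again bounded and non-negative, because there $\mathcal U_0=I$ and $y_0$ is locally concave and $C^2$. So $f=-\operatorname{div}\mathcal A(\mathcal U_0,\nabla y_0)+y_0^{p-1}$ satisfies (H), and $y_0=y(\mathcal U_0)$. On each $D_n$ we have $y_0=Y+3$ and $f=y_0^{p-1}$.

*Step 2: the subsolution.* Let $G=D_n\times\{|x'|<1\}$ and $V=V_n-\epsilon n|x'|^2$. If $N=2$, let $G=D_n$ and $V=V_n$. The matrix $H=\partial_\xi\mathcal A(\mathcal U_0,\nabla y_0)$ is block diagonal, and its $x'$-block is bounded and independent of $x'$. Hence, for small fixed $\epsilon$, (11) and (12) hold for $V$ on $G$.

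Put $Z=y_0+\theta V$ and $n=\lfloor c_1\sqrt{\log(1/\theta)}\rfloor$, with $c_1$ small. The derivative $\partial_\xi\mathcal A$ is locally Hölder continuous with exponent $\varsigma=\min\{1,p-2\}$. Therefore

$$\mathcal A(\mathcal U_\theta,\nabla Z)=\mathcal A(\mathcal U_0,\nabla y_0)+\theta(H\nabla V+B)+\mathcal R,\qquad\|\mathcal R\|_\infty\le C(\theta e^{Cn^2})^{1+\varsigma}.$$

The lower bound on $H$ shows that $|\nabla y_0|\ge e^{-Cn^2}$ in $G$. In case (O) this holds for each component. For small $c_1$ and $\theta$, the same is true of $\nabla Z$. By (2), for all $\xi$,

$$(\mathcal A(\mathcal U_\theta,\nabla Z)-\mathcal A(\mathcal U_\theta,\xi))\cdot(\nabla Z-\xi)\ge\nu|\nabla Z-\xi|^2,\qquad\nu=e^{-Cn^2}.$$

Decreasing $c_1$ if necessary, we have $\|\mathcal R\|_\infty/\nu=o(\theta)$.

*Step 3: comparison.* Let $y_\theta=y(\mathcal U_\theta)$ and $d=\|y_\theta-y_0\|_\infty$. In both settings, $\operatorname{div}\mathcal A(\mathcal U_\theta,\nabla y_\theta)\le Cd$ in $G$. If $Cd\ge c\theta n$, with $c$ from (11), we are done. Otherwise

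$$\operatorname{div}\big(\mathcal A(\mathcal U_\theta,\nabla Z)-\mathcal A(\mathcal U_\theta,\nabla y_\theta)-\mathcal R\big)\ge0\quad\text{in }G.$$

Let $v=Z-y_\theta$ and $k>k_0:=d+\theta\max_{\partial G}V$. Then $(v-k)_+$ has compact support in $G$. Testing with it gives

$$\int_{\{v>k\}}|\nabla v|\le\nu^{-1}\|\mathcal R\|_\infty\,|\{v>k\}|.$$

By the Sobolev inequality in $W_0^{1,1}$, the function $j(k)=\int_G(v-k)_+$ satisfies

$$j\le C\nu^{-1}\|\mathcal R\|_\infty(-j')^{1+1/N}.$$

Integration gives $v\le k_0+C\nu^{-1}\|\mathcal R\|_\infty=k_0+o(\theta)$. Since $v\ge\theta V-d$, (12) yields $2d\ge c\theta n-o(\theta)$. □

Matrix coefficients are not needed for the failure of the Lipschitz estimate. In the next theorem, however, both weights may depend on $\delta$.

**Theorem 4.5.** *Let $p>4$, $N\ge2$ and $\Omega=(-2,2)^N$. There are a Lipschitz function $g$ and constants $0<\alpha<\beta$, $c>0$ with the following property. For every small $\delta>0$ there are measurable weights $a,\tilde a:\Omega\to[\alpha,\beta]$ with $\|a-\tilde a\|_\infty\le\delta$ such that the solutions of*

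$$\operatorname{div}(a|\nabla y|^{p-2}\nabla y)=0,\qquad\operatorname{div}(\tilde a|\nabla\tilde y|^{p-2}\nabla\tilde y)=0,\qquad y=\tilde y=g\ \text{ on }\partial\Omega,$$

*satisfy $\|\tilde y-y\|_\infty\ge c\,\delta\sqrt{\log(1/\delta)}$.*

*Proof. Step 1: laminates.* For $a_1,a_2>0$ and a unit vector $\nu$ in the $(x_1,x_2)$-plane, put

$$\mathcal W(\xi)=\frac1{2p}\min_{r\in\mathbb R}\big(a_1|\xi+r\nu|^p+a_2|\xi-r\nu|^p\big),\qquad\xi\in\mathbb R^N.$$

If $\xi\ne0$, stationarity in $r$ shows that both optimal vectors $\xi_{1,2}=\xi\pm r\nu$ are non-zero. By the implicit function theorem, the $p$-homogeneous function $\mathcal W$ is smooth away from $0$, jointly with its parameters, and

$$D^2\mathcal W(\xi)[\eta]=\tfrac12\min_r\big(H_1[\eta+r\nu]+H_2[\eta-r\nu]\big). \tag{14}$$

Here $H_j[\cdot]$ is the Hessian quadratic form of $\frac1pa_j|\cdot|^p$ at $\xi_j$. In particular, $D^2\mathcal W(\xi)$ is comparable to $|\xi|^{p-2}I$, uniformly for parameters in a compact set.

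Fix a planar $\xi\ne0$. We claim that the planar block of $D^2\mathcal W(\xi)$ can be any positive definite $2\times2$ matrix $H$. Given a positive definite $2\times2$ matrix $A$, choose $k_1\ge k_2>0$ whose arithmetic and harmonic means are the eigenvalues of $A$. Let $\nu$ be a unit eigenvector for the smaller eigenvalue. Then, for planar $\eta$,

$$A\eta\cdot\eta=\tfrac12\min_r\big(k_1|\eta+r\nu|^2+k_2|\eta-r\nu|^2\big).$$

Let $\xi_1,\xi_2$ be the optimal vectors for $\eta=\xi$; they are non-zero. Put $a_j=k_j|\xi_j|^{2-p}$. The same vectors are then optimal for $\mathcal W(\xi)$, and $k_jI\le H_j\le(p-1)k_jI$. By (14), the planar block $\mathcal K(A)$ of $D^2\mathcal W(\xi)$ satisfies

$$A\le\mathcal K(A)\le(p-1)A.$$

The map $\mathcal K$ is continuous. This includes scalar $A$, where $a_1=a_2$ and the choice of $\nu$ is irrelevant. Since the logarithm is operator monotone, the map $X\mapsto\log\mathcal K(e^X)$ on symmetric matrices stays at bounded distance from the identity. By Brouwer's theorem it is onto, which proves the claim.

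If $H$ is comparable to $|\xi|^{p-2}I$, then the $k_j$ are comparable to $|\xi|^{p-2}$ and the $|\xi_j|$ to $|\xi|$. Hence $a_1,a_2$ are comparable to $1$.

*Step 2: the laminated problem.* Take the example of Theorem 4.4 in case (R) and setting (D1). There $\mathcal B=\frac2pb\,\mathcal U_0$ on the planar block, for a bounded function $b(x_1,x_2)$. Apply Step 1 to $\xi=\nabla Y(x_1,x_2)$ and $H(x_1,x_2)$.

By measurable selection we obtain parameters $(a_1,a_2,\nu)(x_1,x_2)$ in a fixed compact set, and hence an integrand $\mathcal W(x,\xi)$. As $\mathcal W$ is even in $\xi'$, its Hessian at $\nabla y_0$ is block diagonal, with planar block $H$. By homogeneity,

$$D_\xi\mathcal W(x,\nabla y_0)=\tfrac1{p-1}(H\nabla Y,0)=\mathcal A(\mathcal U_0,\nabla y_0).$$

So $y_0$ minimizes $\int\mathcal W(x,\nabla y)$ with boundary values $g$. Steps 2 and 3 of the proof of Theorem 4.4 apply without change to the flux $(1+\theta b)D_\xi\mathcal W$. Thus the minimizer of $\int(1+\theta b)\mathcal W(x,\nabla y)$ is at distance at least $c\theta\sqrt{\log(1/\theta)}$ from $y_0$ in $L^\infty$.

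*Step 3: scalar weights.* Fix $\theta$. Approximate $(a_1,a_2,\nu,b)$ almost everywhere by functions that are constant on the cubes of a grid and take values in the same compact set. The integrands converge pointwise, and are strictly convex with uniform $p$-growth. Hence both minimizers converge in $L^p$.

On each cube, now replace $\mathcal W$ by $\frac1pa(x\cdot\nu/\epsilon)|\xi|^p$, where $a$ is periodic and takes the values $a_1,a_2$ on half a period each. By the periodic homogenization theorem [1], these functionals $\Gamma$-converge on each cube to $\int\mathcal W$, also with prescribed boundary values. So they $\Gamma$-converge on $\Omega$, with or without the piecewise constant factor $1+\theta b$. Again both minimizers converge in $L^p$.

The $L^\infty$ norm is lower semicontinuous under $L^p$ convergence. Hence half of the lower bound of Step 2 holds for some scalar weights $a$ and $\tilde a=(1+\theta b)a$. Take $\theta$ to be a small multiple of $\delta$. □

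## 5. On differentiability of cost functionals

We return to the setting of [10], where $\lambda=1$ and $g=0$. For $\ell\in L^1(\Omega)$ consider the cost $I_\ell(\mathcal U)=\int_\Omega\ell\,y(\mathcal U)\,dx$. The identification of the limit below follows the weighted space approach of [2, 10]. The new ingredient is the $L^\infty$ bound of Theorem 3.3.

**Theorem 5.1.** *Let $\lambda=1$, $g=0$ and $0\le f\in L^\infty(\Omega)$.*

(i) *In case* (R) *with $2<p\le4$, let $\mathcal U_\theta=\mathcal U_0+\theta\mathcal B$ be any segment in $M^{\alpha,\beta}(\Omega)$. Then $(y(\mathcal U_\theta)-y(\mathcal U_0))/\theta$ converges weakly-$*$ in $L^\infty(\Omega)$ as $\theta\downarrow0$. The limit $v$ is linear in $\mathcal B$, and $\|v\|_\infty\le C\|\mathcal B\|_\infty$. In particular, every $I_\ell$ has the directional derivative $\int_\Omega\ell v$.*

(ii) *In case* (R) *with $p>4$, and in case* (O) *with $p>2$, consider the planar example* (D2) *of Theorem 4.4. There is $\ell\in L^1(\Omega)$ with*

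$$\limsup_{\theta\downarrow0}\frac{|I_\ell(\mathcal U_\theta)-I_\ell(\mathcal U_0)|}\theta=\infty.$$

*Proof.* Part (ii) follows from Theorem 4.4 and the uniform boundedness principle.

For (i), write $y_\theta=y(\mathcal U_\theta)$ and $v_\theta=(y_\theta-y_0)/\theta$. If $f=0$, all states vanish. Otherwise $y_0\ge0$ is a non-zero supersolution of the homogeneous equation, so $y_0>0$ in $\Omega$ by the weak Harnack inequality [18]. Theorem 3.3 and (3) give

$$\|v_\theta\|_\infty\le C\|\mathcal B\|_\infty,\qquad\int_\Omega Q(\nabla y_0,\nabla y_\theta)\le C\theta^2.$$

Let $\mathbb H$ be the closure of the pairs $(\varphi,\nabla\varphi)$, $\varphi\in C_0^\infty(\Omega)$, in $L^2(y_0^{p-2}dx)\times L^2(|\nabla y_0|^{p-2}dx)^N$. The pairs $(v_\theta,\nabla v_\theta)$ belong to $\mathbb H$ and are bounded there. We have

$$|\mathcal A(\mathcal U_0,\eta)-\mathcal A(\mathcal U_0,\xi)-\partial_\xi\mathcal A(\mathcal U_0,\xi)(\eta-\xi)|\le C\,Q(\xi,\eta)^{1-1/p}.$$

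For $\xi=\nabla y_0$ and $\eta=\nabla y_\theta$, this remainder is $O(\theta^{2-2/p})=o(\theta)$ in $L^1$. Also $y_\theta\to y_0$ uniformly and in $W^{1,p}$.

Define $H$ and $B$ as in Proposition 4.3, with $y_0$ in place of $Y$. Dividing the difference of the state equations by $\theta$, we see that every weak cluster point $(v,\mathbf v)\in\mathbb H$ satisfies

$$\int_\Omega H\mathbf v\cdot\nabla\varphi+(p-1)\int_\Omega y_0^{p-2}v\varphi=-\int_\Omega B\cdot\nabla\varphi\qquad\forall\,\varphi\in C_0^\infty(\Omega).$$

The left-hand side is an equivalent scalar product on $\mathbb H$. So $(v,\mathbf v)$ is unique and depends linearly on $\mathcal B$. Since $y_0>0$, every weak-$*$ cluster point of $v_\theta$ in $L^\infty(\Omega)$ equals $v$. □

**Remark 5.2.** The quasi-adjoint method represents the increment of the cost by a formula such as

$$I_\ell(\mathcal U_\theta)-I_\ell(\mathcal U_0)=\int_\Omega\big(\mathcal A(\mathcal U_0,\nabla y_0)-\mathcal A(\mathcal U_\theta,\nabla y_0)\big)\cdot\nabla\psi_\theta\,dx.$$

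In Theorem 5.1(ii) the state $y_0$ is Lipschitz, so the right-hand side is at most $C\theta\|\nabla\psi_\theta\|_1$ in absolute value. No family $\psi_\theta$ satisfying this formula can therefore be bounded in $W_0^{1,1}(\Omega)$. Thus the analogue of the $\mathcal H$-property for costs with integrable densities fails for the orthotropic equation, for every $p>2$. This does not decide the $\mathcal H$-property for the particular tracking functional of [9, 10].

## References

[1] Braides, A. and Defranceschi, A., *Homogenization of Multiple Integrals*. Oxford: Oxford Univ. Press 1998.

[2] Casas, E. and Fernández, L. A., Optimal control of quasilinear elliptic equations with non differentiable coefficients at the origin. *Rev. Mat. Complut.* 4 (1991), 227–250.

[3] Casas, E., Kogut, P. I. and Leugering, G., Approximation of optimal control problems in the coefficient for the $p$-Laplace equation. I. Convergence result. *SIAM J. Control Optim.* 54 (2016), 1406–1422.

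[4] Damascelli, L. and Sciunzi, B., Regularity, monotonicity and symmetry of positive solutions of $m$-Laplace equations. *J. Diff. Equ.* 206 (2004), 483–515.

[5] Giusti, E., *Direct Methods in the Calculus of Variations*. River Edge (NJ): World Scientific 2003.

[6] Guo, C.-Y., Kar, M. and Salo, M., Inverse problems for $p$-Laplace type equations under monotonicity assumptions. arXiv:1602.02591.

[7] Hannukainen, A., Hyvönen, N. and Mustonen, L., An inverse boundary value problem for the $p$-Laplacian. arXiv:1803.10591.

[8] Jensen, R., Uniqueness of Lipschitz extensions: minimizing the sup norm of the gradient. *Arch. Ration. Mech. Anal.* 123 (1993), 51–74.

[9] Kogut, P. I., Kupenko, O. P. and Leugering, G., Optimal control in matrix-valued coefficients for nonlinear monotone problems: Optimality conditions I. *Z. Anal. Anwend.* 34 (2015), 85–108.

[10] Kogut, P. I., Kupenko, O. P. and Leugering, G., Optimal control in matrix-valued coefficients for nonlinear monotone problems: Optimality conditions II. *Z. Anal. Anwend.* 34 (2015), 199–219.

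[11] Marino, A. and Spagnolo, S., Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}D_j)$ con operatori $\sum D_j(\beta D_j)$. *Ann. Scuola Norm. Sup. Pisa* 23 (1969), 657–673.

[12] Moise, E. E., *Geometric Topology in Dimensions 2 and 3*. New York: Springer 1977.

[13] Murat, F., Compacité par compensation. *Ann. Scuola Norm. Sup. Pisa* 5 (1978), 489–507.

[14] Nirenberg, L., On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13 (1959), 115–162.

[15] Romney, M. and Vellis, V., Bi-Lipschitz embedding of the generalized Grushin plane in Euclidean spaces. *Math. Res. Lett.* 24 (2017), 1177–1203.

[16] Schild, A., Rao, S. and Srivastava, N., Localization of electrical flows. arXiv:1708.01632.

[17] Stampacchia, G., Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. *Ann. Inst. Fourier* 15 (1965), 189–258.

[18] Trudinger, N. S., On Harnack type inequalities and their application to quasilinear elliptic equations. *Comm. Pure Appl. Math.* 20 (1967), 721–747.

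[19] Tukia, P., A quasiconformal group not isomorphic to a Möbius group. *Ann. Acad. Sci. Fenn. Ser. A I Math.* 6 (1981), 149–160.
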